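# The complementarity patterns that admit a single-valued Lipschitz solution map to the extended complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the systems of index sets (patterns) for which an extended complementarity problem can have a single-valued, locally Lipschitz solution map. If a problem with $p$ continuous functions of $n$ unknowns has exactly one solution for every right-hand side, then its solution map is continuous and its pattern defines a homology sphere of dimension $p-n-1$. If the solution map is also locally Lipschitz, then the pattern comes from a complete simplicial fan, and every such fan occurs. For $n\le 3$ we list these patterns. For $n=4$ we show that recognizing them is $\exists\mathbb R$-complete. Among these patterns, the vertical ones are the only ones for which the Aubin property of a linear problem always implies local uniqueness.

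**AMS subject classifications:** 90C33, 90C31, 52C40

**Key words:** extended complementarity problem, solution map, unique solvability, homology sphere, complete fan, Aubin property

## 1. Introduction

The extended linear complementarity problem of De Schutter and De Moor [5] and its nonlinear form [9] allow complementarity conditions over arbitrary index sets. For homogeneous functions, Hu [12] showed that the $R_0$-condition gives an upper semi-continuous solution map, whatever the index sets are, and proved a converse under a boundedness assumption. Upper semi-continuity allows solutions to disappear or to split, so in sensitivity analysis one wants a single-valued Lipschitz solution map. For the classical linear problem this is the $P$-matrix theorem of Samelson, Thrall and Wesler [21]. Gowda and Sznajder [11] treated the vertical problem, and Megiddo and Kojima [18] studied unique solvability of the classical nonlinear problem. Dontchev and Rockafellar [6] proved that the Aubin property implies local uniqueness for polyhedral variational inequalities. In the complementarity problems covered by these works, the index sets are disjoint.

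Here we ask for which index sets such a theory is possible at all. Unique solvability of a continuous problem forces the index sets to be the minimal non-faces of a homology sphere (Theorem 1). A single-valued, locally Lipschitz solution map is possible exactly when this sphere underlies a complete fan, and then a linear problem already has one (Theorem 2). With at most three unknowns there is an explicit list, which includes overlapping index sets (Theorem 3). With four unknowns the question is as hard as solving arbitrary systems of polynomial inequalities, and the best condition number can be doubly exponential (Theorems 4 and 5). We also determine when the Aubin property implies local uniqueness (Theorem 6). For merely continuous problems the sphere condition is not sufficient (Theorem 7), and we leave open whether the fan condition is necessary.

The closest earlier results are geometric. Ewald and Schulz [8] found spheres that underlie no fan. Following Mnëv [19], Adiprasito and Padrol [2] proved universality for simplicial $d$-polytopes with $d+4$ vertices. Their proof depends on convexity, which is not available for fans. Abrahamsen, Kleist and Miltzow [1] proved that geometric embeddability of complexes is $\exists\mathbb R$-complete in fixed dimension. Our Theorem 4 concerns complete fans in $R^d$ with at most $d+4$ rays.

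## 2. Extended complementarity problem

Write $[p]=\{1,\dots,p\}$. For $A\subset[p]$, let $A^c$ be its complement and $1_A$ its indicator vector. A subscript $A$ selects the components or rows indexed by $A$.

A *pattern* is a family $\phi=\{\phi_j\}_{j=1}^m$ of nonempty subsets of $[p]$, none containing another. Given a continuous function $T:R^n\to R^p$ and $b\in R^p$, consider

$$ENCP(T,b)\quad\begin{cases}\text{find } x\in R^n \text{ such that}\\ w=T(x)-b\in R^p_+,\\ \prod_{i\in\phi_j}w_i=0,\quad j=1,\dots,m.\end{cases}$$

We call $w$ the *slack* of $x$. As in [12], $\mathcal H$ is the class of continuous functions whose $i$-th component is positively homogeneous of degree $\rho_i>0$, and $\Phi(M,b)$ is the solution set when $T$ is a matrix $M\in R^{p\times n}$. The $R_0$-condition for $H\in\mathcal H$ says that $0$ is the only solution for $b=0$.

**Definition 1.** *The complex and the cone of $\phi$ are*
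$$\Delta=\{\sigma\subset[p]:\ \sigma\text{ contains no }\phi_j\},\qquad C=\{w\in R^p_+:\ \operatorname{supp}w\in\Delta\}.$$
*A basis is a set $B\subset[p]$ with $|B|=n$ and $B^c\in\Delta$.*

Solving $ENCP(T,b)$ amounts to finding a preimage of $b$ under
$$F_T:R^n\times C\to R^p,\qquad F_T(x,w)=T(x)-w.$$

**Definition 2.** *$T$ is uniquely solvable if $ENCP(T,b)$ has exactly one solution $x(b)$ for every $b\in R^p$. The set of uniquely solvable $p\times n$ matrices is denoted by $\mathcal P_n(\phi)$. The pattern $\phi$ is well-posed in $n$ unknowns if some continuous $T:R^n\to R^p$ is uniquely solvable with $x(\cdot)$ locally Lipschitz.*

**Definition 3.** *$T$ satisfies the $P$-condition if, whenever $x\ne x'$, there is $j$ such that the components of $T(x)-T(x')$ indexed by $\phi_j$ are all positive or all negative.*

**Remark 1.** We call $\phi$ *vertical* if it is a partition of $[p]$ into $n$ blocks. For $T(x)=(x,f(x))$ and $\phi_j=\{j,n+j\}$, the $P$-condition says that $f$ is a $P$-function.

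The link of $\sigma\in\Delta$ is $\operatorname{lk}\sigma=\{\tau\subset\sigma^c:\sigma\cup\tau\in\Delta\}$. We regard $\{\emptyset\}$ as a sphere of dimension $-1$.

**Definition 4.** *$\Delta$ is a homology sphere of dimension $d-1$ if $\operatorname{lk}\sigma$ has the reduced integral homology of $S^{d-1-|\sigma|}$ for every $\sigma\in\Delta$, including $\emptyset$. It underlies a complete simplicial fan in $R^d$ if some linear map $V:R^p\to R^d$ maps $C$ bijectively onto $R^d$.*

The maximal faces of such a homology sphere have $d$ elements. It is not a cone, so no index belongs to all maximal faces.

**Definition 5.** *Let $\bar x\in\Phi(M,\bar b)$. The map $\Phi(M,\cdot)$ has the Aubin property at $(\bar b,\bar x)$ if there are neighborhoods $W$ of $\bar b$ and $U$ of $\bar x$ and a constant $L$ such that*
$$\operatorname{dist}(x,\Phi(M,b'))\le L\|b-b'\|\quad\text{for all } b,b'\in W,\ x\in\Phi(M,b)\cap U.$$
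*It is locally single-valued there if, for some neighborhoods $W$ and $U$, the set $\Phi(M,b)\cap U$ is a singleton for all $b\in W$.*

## 3. Main results

We begin with uniqueness and existence for a given function.

**Proposition 1.** *$ENCP(T,b)$ has at most one solution for every $b$ if and only if $T$ satisfies the $P$-condition.*

**Proof.** If $x,x'$ solve the same problem with slacks $w,w'$, then $T(x)-T(x')=w-w'$. Since neither support contains a $\phi_j$, this vector is neither positive nor negative on any $\phi_j$. Conversely, if $x\ne x'$ violate the $P$-condition, then both solve the problem whose right-hand side is the componentwise minimum of $T(x)$ and $T(x')$. □

**Proposition 2.** *If $H\in\mathcal H$ satisfies the $P$-condition and $\tilde H_{p-n-1}(\Delta;Z_2)\neq0$, then $H$ is uniquely solvable.*

**Proof.** Let $\lambda>0$ act by $x\mapsto\lambda x$, $w_i\mapsto\lambda^{\rho_i}w_i$ and $b_i\mapsto\lambda^{\rho_i}b_i$. The map $F_H$ is injective and commutes with these actions. Every nonzero orbit in $R^n\times C$ meets
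$$\Sigma=\Big\{(x,w)\in R^n\times C:\ \|x\|+\sum_i w_i=1\Big\}$$
exactly once, and every nonzero orbit in $R^p$ meets $S^{p-1}$ exactly once. Hence $F_H$ induces a continuous injection $\Sigma\to S^{p-1}$.

The space $\Sigma$ is the join of $S^{n-1}$ and $|\Delta|$, so $\tilde H_{p-1}(\Sigma;Z_2)\ne0$. Such a polyhedron cannot be embedded in a proper subset of $S^{p-1}$. Thus $F_H$ is onto. □

The next theorem needs neither homogeneity nor a growth condition.

**Theorem 1.** *Let $T:R^n\to R^p$ be continuous and uniquely solvable. Then $x(\cdot)$ is continuous and $\Delta$ is a homology sphere of dimension $p-n-1$. In particular, $H\in\mathcal H$ is uniquely solvable if and only if $\Delta$ is such a sphere and $H$ satisfies the $P$-condition.*

**Proof.** By Proposition 1, $T_{\sigma^c}$ is injective for each $\sigma\in\Delta$. By invariance of domain, $|\sigma|\le p-n$, and $T_B$ is an open embedding for every basis $B$.

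If $|\sigma|<p-n$, then $F_T(R^n\times R^\sigma_+)$ is a countable union of embedded cubes of dimension less than $p$, each of which is nowhere dense. By Baire's theorem, the set
$$G=\{b:\ T_B(x(b))=b_B\text{ for some basis }B\}$$
is dense in $R^p$.

Fix $x\in R^n$ and a compact neighborhood $U$ of $x$. Then
$$W=\{b:\ b_B\in T_B(\operatorname{int}U)\text{ for all bases }B\}$$
is an open neighborhood of $T(x)$. For $b\in G\cap W$, injectivity of the maps $T_B$ gives $x(b)\in U$. Since $x(\cdot)$ has a closed graph and $U$ is compact, $x(W)\subset U$. Therefore $x(\cdot)$ is continuous on $W$.

Now let $b=T(x)-w$ with $w\in C$. Choose $\theta\in(0,1)$ with $b'=T(x)-\theta w\in W$. For small $\delta$, the slack $w'$ of $x(b'+\delta)$ is close to $\theta w$, so $\operatorname{supp}w'\supset\operatorname{supp}w$. Hence $w'+(1-\theta)w\in C$, which means that
$$x(b+\delta)=x(b'+\delta).$$
Thus $x(\cdot)$ is continuous at $b$. Every $b$ has this form, so $F_T$ is a homeomorphism.

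Near a point $(x,w)$ with $\operatorname{supp}w=\sigma$, the space $R^n\times C$ is the product of $R^{n+|\sigma|}$ and the open cone over $\operatorname{lk}\sigma$. Its $q$-th local homology group there is $\tilde H_{q-n-|\sigma|-1}(\operatorname{lk}\sigma)$. Comparison with $R^p$ shows that $\Delta$ is a homology sphere of dimension $p-n-1$. The last assertion follows from Propositions 1 and 2. □

To pass from nonlinear to linear problems we use the following fact.

**Proposition 3.** *Let continuous uniquely solvable functions $T^k$ converge locally uniformly to a matrix $M$. If $M_B$ is nonsingular for every basis $B$, then $M\in\mathcal P_n(\phi)$.*

**Proof.** By Theorem 1, each $F_k=F_{T^k}$ is a homeomorphism, and every point of $C$ vanishes on some basis. So $F_M$ has finite fibers.

Suppose that $F_M(z)=F_M(z')=b$ with $z\ne z'$. Choose disjoint compact neighborhoods $U,U'$ of $z,z'$ and $r>0$ such that $\|F_M-b\|\ge2r$ on $\partial U\cup\partial U'$. For large $k$, the open ball $D$ of radius $r$ about $b$ contains $F_k(z)$ and misses $F_k(\partial U)=\partial F_k(U)$. Hence $D\subset F_k(U)$. Likewise $D\subset F_k(U')$, contradicting the injectivity of $F_k$. So $F_M$ is injective, and Propositions 1 and 2 apply. □

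**Theorem 2.** *For a pattern $\phi$ and $n\geq1$, the following are equivalent:*

*(a) $\phi$ is well-posed in $n$ unknowns;*

*(b) some continuous uniquely solvable $T:R^n\to R^p$ is of class $C^1$ on a nonempty open set;*

*(c) $\mathcal P_n(\phi)\ne\emptyset$;*

*(d) $\Delta$ underlies a complete simplicial fan in $R^{p-n}$.*

**Proof.** The solution map of $M\in\mathcal P_n(\phi)$ is continuous and piecewise linear, hence Lipschitz. So (c) implies (a) and (b).

For the converse implications it suffices to find a point $x$ where $T$ is differentiable and $T'_B(x)$ is nonsingular for every basis $B$. Indeed, Proposition 3 then applies to $T^k(y)=k\,(T(x+y/k)-T(x))$.

Under (b), $\det T_B'$ cannot vanish on a ball, by Sard's theorem and the openness of $T_B$. So each of these finitely many determinants is nonzero on a dense open subset of the given open set.

Under (a), fix a basis $B$, a point $x_0$, and a vector $c<T_{B^c}(x_0)$. For $y$ near $T_B(x_0)$, the point $T_B^{-1}(y)$ is the solution for $b_B=y$, $b_{B^c}=c$. Hence $T_B^{-1}$ is locally Lipschitz. By Rademacher's theorem and the area formula, the points where $T_B^{-1}$ has no derivative, or a singular one, have an image of measure zero. Thus $T_B$ has a nonsingular derivative almost everywhere. Every index belongs to some basis by Theorem 1, so almost every $x$ is as required.

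The equivalence of (c) and (d) is Gale duality; see [4]. If $M$ has rank $n$ and $V:R^p\to R^{p-n}$ has kernel $MR^n$, then the solutions for $b$ correspond bijectively to the points $w\in C$ with $Vw=-Vb$. Every $M$ in (c) has rank $n$, and every $V$ in (d) has an $n$-dimensional kernel. □

**Remark 2.** The smoothness assumption in (b) holds for all polynomial, semialgebraic and piecewise smooth functions.

Linear programming supplies well-posed patterns.

**Proposition 4.** *Let $g_1,\dots,g_p\in R^{n-1}$. Suppose that $0$ lies in their convex hull, but not in the convex hull of fewer than $n$ of them. Let $\phi$ consist of the minimal sets $S$ with $0\notin\operatorname{conv}\{g_i:i\notin S\}$. Then the matrix $M$ with rows $(g_i,1)$ belongs to $\mathcal P_n(\phi)$.*

**Proof.** We have $x\in\Phi(M,b)$ exactly when $Mx\ge b$ and $0\in\operatorname{conv}\{g_i:(Mx)_i=b_i\}$. These are the optimality conditions for minimizing $x_n$ subject to $Mx\ge b$. This program and its dual are feasible, so a solution exists.

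By Carathéodory's theorem and the hypothesis, some optimal multiplier has a support $B$ consisting of $n$ affinely independent $g_i$. Every solution satisfies the nonsingular system $M_Bx=b_B$. □

**Theorem 3.** *Let $n\le3$. A continuous uniquely solvable $T:R^n\to R^p$ exists if and only if one of the following holds:*

*(i) $\phi$ is vertical;*

*(ii) $n=3$, $m=2s+1\ge5$, and there is a partition of $[p]$ into nonempty sets $V_1,\dots,V_m$ such that, after renumbering, $\phi_j=V_{j+1}\cup\dots\cup V_{j+s}$, with indices modulo $m$.*

*In both cases $\phi$ is well-posed in $n$ unknowns.*

**Proof.** By Theorem 1, $\Delta$ must be a homology sphere of dimension $p-n-1$. For $n\le3$, the minimal non-faces of such a sphere have the form (i) or (ii); see Kamoi [13] and Katthän [14, Section 5]. Any singletons $\phi_j$ are removed before applying this classification, each lowering $p$, $n$ and $m$ by one.

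Conversely, in case (i) put $(Mx)_i=x_j$ for $i\in\phi_j$. The unique solution is $x_j=\max_{i\in\phi_j}b_i$.

In case (ii) put $g_i=(\cos(2\pi j/m),\sin(2\pi j/m))$ for $i\in V_j$. The convex hull of some of these vectors misses $0$ exactly when they come from at most $s+1$ consecutive blocks. So Proposition 4 applies. □

**Example 1.** Impose $w_1w_2=w_2w_3=w_3w_4=w_4w_5=w_5w_1=0$. By Proposition 4, the matrix with rows
$$(2,0,1),\ (1,2,1),\ (-2,1,1),\ (-2,-1,1),\ (1,-2,1)$$
is uniquely solvable. For $w_1w_2=w_2w_3=w_3w_4=w_4w_1=0$, the complex consists of two disjoint edges. By Theorem 1, no continuous function of any number of unknowns is uniquely solvable for this pattern.

We turn to four unknowns. The key fact is that each index set can be separated from its complement.

**Proposition 5.** *Let $M\in\mathcal P_n(\phi)$. For each $j$ there is $y\in R^n$ such that $(My)_i>0$ for $i\in\phi_j$ and $(My)_i\le0$ for $i\notin\phi_j$.*

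**Proof.** Put $y=-x(-1_{\phi_j})$, so that $My=1_{\phi_j}-w$ with $w\in C$. Since $1_{\phi_j}\notin C$, we have $y\ne0$. The negative components of $My$ lie in $\operatorname{supp}w\in\Delta$. By the $P$-condition, $My$ is therefore positive on some $\phi_l$. As $My\le0$ outside $\phi_j$, we get $\phi_l\subset\phi_j$, so $l=j$. □

We use the following standard facts about oriented matroids [3, Chapters 3 and 4, Sections 7.2 and 9.1].

1. In rank three, independent elements $a_1,\dots,a_r$ and signs $s_1,\dots,s_r$ define a *lexicographic extension* by a new element $q=[a_1^{s_1},\dots,a_r^{s_r}]$. The sign $\chi(q,e,f)$ is the first nonzero value of $s_i\chi(a_i,e,f)$, or zero if there is none. There is a circuit with sign $s_i$ at $a_i$ and sign $-$ at $q$. Each tope $\tau$ extends to a tope with $\tau_q=s_1\tau_{a_1}$.
2. Let a uniform oriented matroid of rank three on $p$ elements have a positive circuit. A set meets all positive circuits if and only if it contains the positive part of a cocircuit. The sets that miss some positive circuit are the proper faces of the acyclic dual, and they form a sphere of dimension $p-5$.

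For a uniform rank-three chirotope $\chi$ on $[k]$ with $\chi(1,2,3)=+$, let $\mathcal R(\chi)$ be its realization space. It consists of the tuples $(u_1,\dots,u_k)$ in $R^3$ such that $u_1,u_2,u_3$ are the unit vectors and $\operatorname{sign}\det(u_e,u_f,u_h)=\chi(e,f,h)$ for all $e,f,h$.

The construction below adds nearly opposite copies of the elements. This idea comes from the Lawrence construction and its uniform variants [2, 15].

**Theorem 4.** *From a uniform rank-three chirotope $\chi$ on $k\ge4$ elements one can construct in polynomial time a pattern $\phi$ on $p=2k+4$ indices such that $\Delta$ is a sphere of dimension $p-5$ and there are continuous maps*
$$s:\mathcal R(\chi)\to\mathcal P_4(\phi),\qquad r:\mathcal P_4(\phi)\to\mathcal R(\chi),\qquad r\circ s=\mathrm{id}.$$
*In particular, $\phi$ is well-posed in four unknowns if and only if $\chi$ is realizable.*

**Proof.** *The pattern.* Extend $\chi$ successively by
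$$k+1=[1^+,2^+,3^+],\qquad k+2=[1^+,2^+,3^+],\qquad \gamma=[1^+,(k+1)^+,(k+2)^+].$$
These extensions are uniform. Next add $\bar e=[e^-,\gamma^-]$ for each $e\in[k+2]$. Call the result $\mathcal N$, and let $\mathcal N_0$ be obtained from it by deleting $\gamma$.

A triple from three different pairs $\{e,\bar e\}$ has the sign of the unbarred triple, reversed once for each bar. For $e\ne f$ we have
$$\chi(e,\bar e,f)=-\chi(e,\gamma,f)=-\chi(e,\bar e,\bar f).\tag{1}$$
So $\mathcal N_0$ is uniform. It has a positive circuit, obtained by barring the negative elements of any circuit of $\chi$.

Let $\phi$ consist of the minimal sets meeting all positive circuits of $\mathcal N_0$. By Fact 2, $\Delta$ is a sphere of dimension $p-5$, and $\phi$ can be computed from the $O(p^2)$ cocircuits.

*Topes give index sets.* Let $\tau$ be a tope of the original $\chi$ with $\tau_1=-$. By Fact 1 it extends to a tope of $\mathcal N_0$ with
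$$\tau_{k+1}=\tau_{k+2}=-,\qquad\tau_{\bar e}=-\tau_e.$$
We claim that the positive part $S$ of this tope belongs to $\phi$.

By orthogonality, $S$ meets all positive circuits. So it contains some $\phi_j$, which is the positive part of a cocircuit $Y$ of $\mathcal N_0$. Extend $Y$ to a cocircuit of $\mathcal N$. It is nonpositive on the independent set $\{1,k+1,k+2\}$ and does not vanish on all of it. Orthogonality with the circuit on $\{1,k+1,k+2,\gamma\}$ gives $Y_\gamma=-$.

Orthogonality with the positive circuit $\{e,\bar e,\gamma\}$ now shows that $\phi_j$ meets every pair $\{e,\bar e\}$. As $S$ contains only one element of each pair, $S=\phi_j$.

*The map $r$.* Let $M\in\mathcal P_4(\phi)$ have rows $a_i$, and let $t$ be its solution for $b=1_{[p]}$. Then $Mt\ge1_{[p]}$. Since $M$ satisfies the $R_0$-condition, $\Phi$ is upper semi-continuous at $(M,b)$ by [12, Theorem 2]. Hence $t$ depends continuously on $M\in\mathcal P_4(\phi)$. Put
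$$\hat u_e=\frac{a_e}{\langle a_e,t\rangle}-\frac{a_{\bar e}}{\langle a_{\bar e},t\rangle},\qquad e\in[k].\tag{2}$$
These vectors lie in the three-dimensional space $t^\perp$.

Apply Proposition 5 to the set $S$ above. It yields $y$ with
$$\operatorname{sign}\langle\hat u_e,y\rangle=\tau_e\quad\text{for all }e\in[k].\tag{3}$$
Replacing $y$ by $-y$ covers the topes with $\tau_1=+$. So (3) is solvable for every tope of $\chi$.

Let $A\subset[k]$ have four elements, and take any nontrivial dependence $\sum_{e\in A}z_e\hat u_e=0$. By (3), no tope agrees in sign with $z$ on $\operatorname{supp}z$. But the topes restrict to all vectors in $\{+,-\}^A$ except the two opposite circuits on $A$. If $z$ had a zero component, two of the excluded vectors would differ in just one place. Hence $z$ has full support and the signs of a circuit of $\chi$.

So the $\hat u_e$ are in general position and have the same circuits as $\chi$. Their coordinates with respect to $\hat u_1,\hat u_2,\hat u_3$ define $r(M)\in\mathcal R(\chi)$.

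*The map $s$.* Let $u\in\mathcal R(\chi)$. Realize $k+1$, $k+2$ and $\gamma$ in turn by vectors $v+\varepsilon v'+\varepsilon^2v''$, where $v,v',v''$ realize the three defining elements. At each step, take $\varepsilon$ to be one quarter of the ratio of the smallest to the largest absolute determinant of three distinct vectors already present. Then the first nonzero term of each determinant dominates.

With $\varepsilon$ chosen once more by this rule, put
$$g_e=u_e-\varepsilon u_\gamma,\qquad g_{\bar e}=-u_e-\varepsilon u_\gamma,\qquad e\in[k+2].$$
For a triple from different pairs, the term free of $\varepsilon$ dominates the determinant. Moreover,
$$\det(g_e,g_{\bar e},g_f)=-2\varepsilon\det(u_e,u_\gamma,u_f)=-\det(g_e,g_{\bar e},g_{\bar f}),$$
in agreement with (1). So the $g_i$ realize $\mathcal N_0$.

By Proposition 4, the matrix $s(u)$ with rows $(g_i,1)$ lies in $\mathcal P_4(\phi)$. It depends continuously on $u$. For this matrix $t=(0,0,0,1)$ and $\hat u_e=(2u_e,0)$, so $r(s(u))=u$. The last assertion follows from Theorem 2. □

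Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It contains NP.

For $M\in\mathcal P_n(\phi)$, let $L(M)$ be the Lipschitz constant of its solution map, and put $\kappa(M)=\|M\|L(M)$. Here we use maximum norms and the induced matrix norm.

**Theorem 5.** *(a) Deciding whether a given pattern is well-posed in four unknowns is $\exists\mathbb R$-complete. It remains $\exists\mathbb R$-hard for patterns whose complex is a sphere of dimension $p-5$.*

*(b) Every finite polyhedron is homotopy equivalent to a retract of some $\mathcal P_4(\phi)$.*

*(c) There is $c>0$ such that, for infinitely many $p$, some pattern on $p$ indices has $\mathcal P_4(\phi)\ne\emptyset$ and $\kappa(M)\ge2^{2^{cp}}$ for all $M\in\mathcal P_4(\phi)$.*

**Proof.** By the theorems of Mnëv and Shor [19, 22], realizability of uniform rank-three chirotopes is $\exists\mathbb R$-complete, and every finite polyhedron is homotopy equivalent to some $\mathcal R(\chi)$. So Theorem 4 gives (b) and the hardness in (a).

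For membership in $\exists\mathbb R$ it suffices to verify a witness $M$ in polynomial time on a real RAM [7]. By Theorem 1 and Proposition 2, we must check the $P$-condition and $\tilde H_{p-5}(\Delta;Z_2)\ne0$. For the first, check that $M$ has rank four and list the $O(p^3)$ sign vectors of $Mx$. The second involves only faces whose complements have three, four or five elements.

For (c), Goodman, Pollack and Sturmfels [10] give $c'>0$ and arbitrarily large planar sets of $k$ points in general position with the following property. In every planar set with the same chirotope $\chi$, the ratio of the largest to the smallest triangle area is at least $2^{2^{c'k}}$. Let $\phi$ be the pattern of such a $\chi$.

Take $M\in\mathcal P_4(\phi)$, scaled so that $L(M)=1/4$ and $\|M\|=4\kappa$, where $\kappa=\kappa(M)$. As in the proof of Theorem 2, $\|M_B^{-1}\|\le1/4$ for every basis $B$. So all $M'_B$ are nonsingular on the ball $\|M'-M\|<4$. Within this ball, $\mathcal P_4(\phi)$ is closed by Proposition 3. It is also open, by Proposition 2 and the openness of the $P$-condition for matrices. Hence it contains the whole ball.

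Round $M$ to an integer matrix in this ball. By Cramer's rule, positive multiples of its vector $t$ and of its vectors (2) are integral, with entries bounded by a fixed polynomial in $\kappa$. Deleting a coordinate in which $t$ is nonzero gives an integer realization of $\pm\chi$ in $R^3$ with the same bound.

By Cramer's rule again, some linear functional takes values between $1$ and a fixed polynomial in $\kappa$ on these vectors. Dividing by these values gives a planar realization whose area ratio is polynomially bounded in $\kappa$. Since $p=2k+4$, (c) follows. □

Although many patterns admit Lipschitz solution maps, the next result singles out the vertical ones. The double winding in its proof is a familiar example in piecewise affine theory; compare Kuhn and Löwen [16]. The sufficiency part is the usual determinant argument; compare [6, 11].

**Theorem 6.** *Suppose that $\Phi(M,\cdot)$ has the Aubin property at $(0,0)$ for at least one $M\in R^{p\times n}$, as is the case if $\phi$ is well-posed in $n$ unknowns. Then $\phi$ is vertical if and only if, for every $M\in R^{p\times n}$, the map $\Phi(M,\cdot)$ is locally single-valued wherever it has the Aubin property.*

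**Proof.** Assume the latter property. By homogeneity, the matrix in the hypothesis is uniquely solvable. So $\Delta$ is a homology sphere of dimension $p-n-1$.

Call a complex *split* if its minimal non-faces are pairwise disjoint. If $\Delta$ is split, then $m=n$ by dimension, and the $\phi_j$ cover $[p]$ because $\Delta$ is not a cone. So $\phi$ is vertical.

Otherwise choose a maximal $\sigma$ whose link is not split. By Terai and Yoshida [23], a connected complex of dimension at least two with split vertex links is split. Hence the homology sphere $\operatorname{lk}\sigma$ has dimension at most one. Being non-split, it is a cycle $i_1,\dots,i_k$ with $k\ge5$.

Put $I=\sigma^c$, so that $|I|=n+2$. Define $V:R^I\to R^2$ by
$$Ve_{i_l}=(\cos(4\pi l/k),\ \sin(4\pi l/k)),$$
and let $V$ vanish on the other unit vectors. Let the columns of $M_I$ span $\ker V$, and put $M_\sigma=0$.

For $b$ near $-1_\sigma$, the solutions correspond, through $M_Ix=w+b_I$, to the points $w$ in the cone over $\operatorname{lk}\sigma$ with $Vw=-Vb_I$. On this cone, $V$ is a piecewise linear double cover of $R^2$ branched at $0$. Segments lift from any preimage of their initial point, with lengths increased by at most a fixed factor. So the Aubin property holds at $(-1_\sigma,0)$. Yet there are two solutions whenever $Vb_I\ne0$, and both tend to $0$ with $b_I$. This is a contradiction.

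Conversely, let $\phi$ be vertical and let the Aubin property hold at $(\bar b,\bar x)$. Let $A$ be the active set, that is, the set where the slack vanishes. Suppose that $A'\subset A$ contains a basis. Lower $\bar b$ slightly on $A\setminus A'$ to obtain $b^0$. Then every $b$ near $b^0$ has a solution near $\bar x$ with active set contained in $A'$.

Taking $A'$ to be a basis $B$ shows that $M_B$ is nonsingular. Next take $A'=B\cup B'$, where the bases differ only in the elements $i,i'$ of one block. Let $y$ span the kernel of $M_{B\cap B'}$. For small $\varepsilon>0$, the nearby solution for $b^0+\varepsilon(e_i+e_{i'})$ has the form $\bar x+\lambda y$ with
$$\lambda(My)_i\ge\varepsilon,\qquad\lambda(My)_{i'}\ge\varepsilon.$$
Hence $\det M_B$ and $\det M_{B'}$ have the same sign, the rows being ordered by blocks. So all bases in $A$ give the same sign.

By multilinearity, any choice of convex combinations of rows, one from each $\phi_j\cap A$, is nonsingular. Therefore $M_A$ satisfies the $P$-condition for the pattern $\{\phi_j\cap A\}$. Proposition 1 gives local uniqueness, and the Aubin property gives local existence. □

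Finally, we show that the sphere condition of Theorem 1 is not sufficient, even if all continuous functions are allowed.

**Theorem 7.** *Let $\Delta$ be a triangulation of $S^3$, and let $T$ be continuous and uniquely solvable. Then every cycle of three edges in $\Delta$ is unknotted.*

**Proof.** Let $K$ be the cycle on the vertices $1,2,3$. We may assume that $\{1,2,3\}\in\phi$, since otherwise $K$ bounds a face. After renumbering, $\{1,2,4\}\in\Delta$. Let $C_K\subset C$ be the cone over $K$, including $0$, and put
$$Z(x)=\{x':\ T_i(x')=T_i(x)\text{ for all }i\ge4\}.$$
Given $x_0$, write $(\xi(z),f(z))=F_T^{-1}(T(x_0)-z)$ for $z\in R^p$. By Theorem 1 these maps are continuous. They satisfy $\xi(0)=x_0$, $f(z)=z$ on $C$, and
$$T(x_0)-T(\xi(z))=z-f(z).\tag{4}$$
We find $x_0$ and a disc $D$, bounded by a scaled copy of $K$, such that $f$ maps the interior of $D$ into $C\setminus C_K$.

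*Case 1: some $x_0$ is a local minimizer of $T_3$ on $Z(x_0)$.* Take
$$D=\operatorname{conv}\{\varepsilon e_1,\varepsilon e_2,\varepsilon e_3\}.$$
Suppose that $z$ is interior to $D$ and $f(z)\in C_K$. Then the vector (4) is supported in $\{1,2,3\}$ and has a positive component. By the $P$-condition all three components are positive. Thus $\xi(z)\in Z(x_0)$ and $T_3(\xi(z))<T_3(x_0)$. This is impossible for small $\varepsilon$.

*Case 2: there is no such point.* Fix any $x_0$ and a closed ball $U$ about it. The map $G=(T_i)_{i\ge3}$ is injective because $\{1,2\}\in\Delta$. Hence $\|G-G(x_0)\|_\infty\ge\eta$ on $\partial U$ for some $\eta>0$.

Let $x'\in U$ satisfy $\|G(x')-G(x_0)\|_\infty<\eta$ and $T_i(x')=T_i(x_0)$ for $i\ge5$. We claim that $T_4(x')=T_4(x_0)$. Write $\{a,a'\}=\{x_0,x'\}$ with $T_3(a)\ge T_3(a')$, and let $y$ minimize $T_3$ on the nonempty compact set
$$\{y\in Z(a)\cap U:\ T_3(y)\ge T_3(a')\}.$$
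Then $\|G(y)-G(x_0)\|_\infty<\eta$, so $y\notin\partial U$. Since $y$ is not a local minimizer of $T_3$ on $Z(y)$, we get $T_3(y)=T_3(a')$. Now $T(y)-T(a')$ is supported in the face $\{1,2,4\}$. Hence $y=a'$, which proves the claim.

Take
$$D=\Big\{z\in C_K+R_+e_4:\ \sum_i z_i=\varepsilon\Big\},$$
whose interior is given by $z_4>0$. For small $\varepsilon$, (4) and the claim exclude $f(z)\in C_K$ there.

In both cases, normalizing $f$ gives a map $D\to|\Delta|$ that takes $\partial D$ homeomorphically onto $K$ and the interior into $|\Delta|\setminus K$. Let $N$ be a regular neighborhood of $K$. A circle close to $\partial D$ is mapped to a loop in $N\setminus K$ that is homotopic to $K$ in $N$. This loop is essential in $N\setminus K$, but contractible in $|\Delta|\setminus K$.

For a nontrivial knot, the map $\pi_1(N\setminus K)\to\pi_1(S^3\setminus K)$ is injective [20, Section 4B]. So $K$ is unknotted. □

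**Remark 3.** Lutz [17] constructed a triangulation of $S^3$ with 13 vertices that contains a trefoil made of three edges. By Theorem 7, its pattern admits no continuous uniquely solvable function. We do not know whether every pattern that admits such a function underlies a complete fan. By Theorems 2 and 3, a counterexample would need $n\ge4$, a function that is $C^1$ on no nonempty open set, and a solution map that is not locally Lipschitz.

## References

[1] M. Abrahamsen, L. Kleist, T. Miltzow, *Geometric embeddability of complexes is $\exists\mathbb R$-complete*, arXiv:2108.02585.

[2] K. A. Adiprasito, A. Padrol, *The universality theorem for neighborly polytopes*, Combinatorica **37**(2017), 129–136.

[3] A. Björner, M. Las Vergnas, B. Sturmfels, N. White, G. M. Ziegler, *Oriented Matroids*, 2nd ed., Cambridge University Press, Cambridge, 1999.

[4] V. M. Buchstaber, T. E. Panov, *Toric Topology*, American Mathematical Society, Providence, 2015.

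[5] B. De Schutter, B. De Moor, *The extended linear complementarity problem*, Math. Program. **71**(1995), 289–325.

[6] A. L. Dontchev, R. T. Rockafellar, *Characterizations of strong regularity for variational inequalities over polyhedral convex sets*, SIAM J. Optim. **6**(1996), 1087–1105.

[7] J. Erickson, I. van der Hoog, T. Miltzow, *Smoothing the gap between NP and $\exists\mathbb R$*, in: *Proc. 61st IEEE Symposium on Foundations of Computer Science*, 2020, 1022–1033.

[8] G. Ewald, C. Schulz, *Non-starshaped spheres*, Arch. Math. **59**(1992), 412–416.

[9] Y. P. Fang, N. J. Huang, *A characterization of an acceptable solution of the extended nonlinear complementarity problem*, Z. Angew. Math. Mech. **84**(2004), 564–567.

[10] J. E. Goodman, R. Pollack, B. Sturmfels, *The intrinsic spread of a configuration in $R^d$*, J. Amer. Math. Soc. **3**(1990), 639–651.

[11] M. S. Gowda, R. Sznajder, *The generalized order linear complementarity problem*, SIAM J. Matrix Anal. Appl. **15**(1994), 779–795.

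[12] R. Hu, *The upper semi-continuity of the solution map to the extended homogeneous complementarity problem with the $R_0$-condition*, Math. Commun. **16**(2011), 227–234.

[13] Y. Kamoi, *On Gorenstein monomial ideals of codimension three*, Rocky Mountain J. Math. **25**(1995), 1385–1393.

[14] L. Katthän, *On homology spheres with few minimal non-faces*, arXiv:1101.4480.

[15] U. H. Kortenkamp, *Every simplicial polytope with at most $d+4$ vertices is a quotient of a neighborly polytope*, Discrete Comput. Geom. **18**(1997), 455–462.

[16] D. Kuhn, R. Löwen, *Piecewise affine bijections of $R^n$, and the equation $Sx^+-Tx^-=y$*, Linear Algebra Appl. **96**(1987), 109–129.

[17] F. H. Lutz, *Small examples of nonconstructible simplicial balls and spheres*, SIAM J. Discrete Math. **18**(2004), 103–109.

[18] N. Megiddo, M. Kojima, *On the existence and uniqueness of solutions in nonlinear complementarity theory*, Math. Program. **12**(1977), 110–130.

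[19] N. E. Mnëv, *The universality theorems on the classification problem of configuration varieties and convex polytopes varieties*, in: *Topology and Geometry, Rohlin Seminar*, Lecture Notes in Math. 1346, Springer, Berlin, 1988, 527–543.

[20] D. Rolfsen, *Knots and Links*, Publish or Perish, Berkeley, 1976.

[21] H. Samelson, R. M. Thrall, O. Wesler, *A partition theorem for Euclidean $n$-space*, Proc. Amer. Math. Soc. **9**(1958), 805–807.

[22] P. W. Shor, *Stretchability of pseudolines is NP-hard*, in: *Applied Geometry and Discrete Mathematics*, (P. Gritzmann and B. Sturmfels, Eds.), American Mathematical Society, Providence, 1991, 531–554.

[23] N. Terai, K. Yoshida, *Locally complete intersection Stanley–Reisner ideals*, Illinois J. Math. **53**(2009), 413–429.
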